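\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{\it Theorem}
\newtheorem{proposition}{\it Proposition}
\newtheorem{lemma}{\it Lemma}
\newtheorem{rem}{\it Remark}
\newtheorem{example}{\it Example}

\newcommand{\one}{{\bf 1}}
\newcommand{\q}{{\bf q}}
\newcommand{\T}{{\rm T}}

\begin{document}

\title{A Short Proof that Information Centrality Ranks Node Certainty in Strongly Connected Networks with Normal Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
This paper revisits a theorem of Poulakakis, Scardovi and Leonard on drift-diffusion units that communicate over a strongly connected digraph with a normal Laplacian. The theorem expresses the certainty of each unit through its information centrality in the symmetrized graph, a quantity defined from all the paths that join the unit to the others. We obtain the theorem as the time integral of one elementary identity for symmetric matrices with unit row sums. The proof needs no matrix inverse, ordinary or generalized, no complex eigenvectors and no Lyapunov equation. The path formula of Stephenson and Zelen, which the original proof quotes, is proved as well, by splitting an electrical current into paths. Overlaps between paths are counted with signs. We show that this gives exactly the centrality used in the original proof, and that the formula for certainty fails without the signs.
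\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{W}{hen} identical sensors observe a noisy signal and share what they have gathered, some end up better informed than others merely because of their place in the network. Poulakakis, Scardovi and Leonard \cite{PSL12} quantified this effect for coupled drift-diffusion models (DDMs). For strongly connected digraphs with normal Laplacians, they showed that the long-run excess variance of a unit is an increasing affine function of the reciprocal of its \emph{information centrality} \cite{SZ89} in the symmetrized, or mirror, graph.

The purpose of this paper is to give a simpler proof of that result, \cite[Theorem 1]{PSL12}, under the same hypotheses. The original argument diagonalizes the Laplacian over the complex numbers and computes the covariance in that basis. It then constructs the group inverse of the mirror Laplacian $\hat L$, derives its properties, and converts it to $(\hat L+\one\one^\T)^{-1}$. The link between this last matrix and the paths of the graph is quoted from Stephenson and Zelen \cite{SZ89}.

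A later version of the result \cite{PYSL16} covers balanced digraphs, with a centrality built on the directed effective resistance of \cite{YSL16}. That resistance is defined through the Lyapunov equation for the stationary covariance. To return from it to the paths of the mirror graph, one must still solve this equation in the normal case and invoke \cite{SZ89}. For undirected graphs, the covariance is computed in \cite{SL14} by integrating a matrix exponential. The electrical meaning of information centrality is established in \cite{Alt93,BF05}, and the relation between summed resistances and the diagonal of the Laplacian pseudoinverse can be found in \cite{EH09,Fr26}.

Here the intermediate matrices are dispensed with. We write down a three-term identity for the heat kernel $e^{-\hat L\tau}$, whose terms integrate to the three quantities in the theorem. Paths enter through a single observation: an electrical current is a mixture of paths, and the mixing weights solve, up to scale, the linear system that defines information. Beyond elementary calculus and matrix algebra, we use only the It\^o formula for linear equations, the It\^o isometry and the spectral theorem for real symmetric matrices.

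The individual tools are not new. Integrating the heat kernel to solve a Laplace equation is standard \cite{CY00}. Closest to our use of it is the work of Wang, Yu, Wu and Moreno \cite{WYWM26}, who relate cumulative heat dissipation on a graph to the average resistance at a node and to the total resistance. The three-term identity is a form of the parallel-axis theorem. Path decomposition of flows is classical \cite{FF62}, also for electrical currents \cite[Ch. 3]{LP16}, and the balance of strongly connected normal digraphs appears in \cite{YSL10}. Our contribution is to combine these ideas into a short argument that runs all the way from the stochastic model to the paths.

The paper is organized as follows. Section \ref{sec:model} fixes the model and the notation. Section \ref{sec:certainty} expresses node variances through the mirror graph. Section \ref{sec:main} states and proves the theorem. Section \ref{sec:example} shows why the path definition printed in \cite{PSL12} has to be read with signs, and Section \ref{sec:conclusion} offers closing comments.

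\section{Model}
\label{sec:model}

This section recalls the setting of \cite{PSL12}.

\subsection{Networks of Coupled DDMs}

Let ${\cal G}$ be a digraph on the nodes $v_1,\ldots,v_n$, $n\geq2$, with weights $\alpha_{kj}\geq0$ and $\alpha_{kk}=0$. Its edges are the pairs $(v_k,v_j)$ with $\alpha_{kj}>0$. Its Laplacian $L$ has off-diagonal entries $-\alpha_{kj}$ and zero row sums, and is \emph{normal} if $LL^\T=L^\T L$. We write $\q_k$ for the $k$-th coordinate vector and $\one$ for a vector of ones of the appropriate size.

The evidence $x_k$ held by the units evolves according to
\begin{equation}\label{eq:sde}
dx=(\beta\one-Lx)\,dt+\sigma\,dW,\qquad x(0)=0,
\end{equation}
where $\beta\in\mathbb{R}$, $\sigma>0$ and $W$ is a standard $n$-dimensional Wiener process. Since $L\one=0$, the solution is $x(t)=\beta t\one+\sigma\int_0^te^{-L(t-\tau)}dW(\tau)$. By the It\^o isometry,
\begin{equation}\label{eq:cov}
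{\rm Cov}(x(t),x(t))=\sigma^2\int_0^te^{-L\tau}e^{-L^\T\tau}\,d\tau .
\end{equation}

\subsection{The Mirror Graph and Its Basic Properties}

The \emph{mirror graph} $\hat{\cal G}$ is the undirected graph with an edge $e=\{v_a,v_b\}$ of weight $w(e)=(\alpha_{ab}+\alpha_{ba})/2$ whenever this number is positive. Its Laplacian $\hat L$ is symmetric, and
\begin{equation}\label{eq:energy}
\phi^\T\hat L\phi=\sum_{e=\{v_a,v_b\}}w(e)(\phi_a-\phi_b)^2,\qquad\phi\in\mathbb{R}^n .
\end{equation}
If ${\cal G}$ is strongly connected, then $\hat{\cal G}$ is connected, so \eqref{eq:energy} is positive unless $\phi$ is constant. The eigenvalues of $\hat L$ are then $0=\hat\lambda_1<\hat\lambda_2\leq\cdots\leq\hat\lambda_n$, with $\one$ spanning the kernel. The \emph{Kirchhoff index} and the \emph{heat kernel} of $\hat{\cal G}$ are
\begin{equation}\nonumber
\hat K_{\rm f}:=n\sum_{p=2}^n\frac1{\hat\lambda_p}\qquad\mbox{and}\qquad H(\tau):=e^{-\hat L\tau}.
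\end{equation}

\section{Node Certainty}
\label{sec:certainty}

This section transfers the variance of a node to the mirror graph, which is the only step that uses normality. The \emph{certainty index} $\mu$ of \cite{PSL12} is given by
\begin{equation}\label{eq:mu}
\frac1{\mu(v_k)}:=\lim_{t\to+\infty}\left({\rm Var}(x_k(t))-\sigma^2\frac tn\right).
\end{equation}
The existence of the limit will be part of Theorem \ref{thm:main}.

\begin{proposition}\label{prop:var}
If $L$ is normal, then
\begin{equation}\label{eq:var}
{\rm Var}(x_k(t))-\sigma^2\frac tn=\frac{\sigma^2}2\int_0^{2t}\left(H_{kk}(\tau)-\frac1n\right)d\tau .
\end{equation}
\end{proposition}

\begin{IEEEproof}
Normality gives $\|L^\T\one\|=\|L\one\|=0$. Thus $(L+L^\T)/2$ has zero row sums and the same off-diagonal entries as $\hat L$, so it equals $\hat L$. Since $L$ and $L^\T$ commute, the integrand in \eqref{eq:cov} is $e^{-(L+L^\T)\tau}=H(2\tau)$. Rescaling $\tau$ gives \eqref{eq:var}.
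\end{IEEEproof}

\section{Node Certainty and Centrality}
\label{sec:main}

In this section, information centrality is defined from paths, and its relation to $\mu$ is stated and proved.

\subsection{Main Result: Certainty in Terms of Paths}
\label{subsec:statement}

Fix $k\neq j$, and let ${\cal P}_1,\ldots,{\cal P}_m$ be the simple paths from $v_k$ to $v_j$ in $\hat{\cal G}$. Orient the edges arbitrarily. Let $\chi_r(e)$ be $1$ if ${\cal P}_r$ traverses $e$ forward, $-1$ if it traverses $e$ backward, and $0$ otherwise. The \emph{overlap matrix} has entries
\begin{equation}\label{eq:D}
D(r,s):=\sum_e\frac{\chi_r(e)\chi_s(e)}{w(e)},
\end{equation}
and does not depend on the orientation. Its diagonal holds the weighted lengths of the paths. Its other entries are the lengths shared by two paths, where an edge traversed in opposite directions counts negatively.

The \emph{information} $I_{kj}$ is the sum of the entries of $D^{-1}$. Since $D$ can be singular, we write this as
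\begin{equation}\label{eq:info}
I_{kj}:=\one^\T y,\qquad\mbox{where }Dy=\one .
\end{equation}
A solution $y$ is constructed below. The choice of solution does not matter, because $Dy'=\one$ implies $\one^\T y=y'^\T Dy=\one^\T y'$. With the convention $1/I_{kk}:=0$, the \emph{information centrality} of $v_k$ in $\hat{\cal G}$ is defined by
\begin{equation}\label{eq:kappa}
\frac1{\hat\kappa_{\rm info}(v_k)}:=\frac1n\sum_{j=1}^n\frac1{I_{kj}} .
\end{equation}

\begin{theorem}[Poulakakis, Scardovi and Leonard, \cite{PSL12}]\label{thm:main}
Consider \eqref{eq:sde} on a strongly connected digraph ${\cal G}$ whose Laplacian is normal. For every node $v_k$, the limit \eqref{eq:mu} exists, is positive, and satisfies
\begin{equation}\label{eq:main}
\frac1{\mu(v_k)}=\frac{\sigma^2}2\left(\frac1{\hat\kappa_{\rm info}(v_k)}-\frac{\hat K_{\rm f}}{n^2}\right).
\end{equation}
Consequently, $\mu(v_k)\geq\mu(v_j)$ if, and only if, $\hat\kappa_{\rm info}(v_k)\geq\hat\kappa_{\rm info}(v_j)$.
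\end{theorem}

\begin{rem}
The definition printed in \cite{PSL12} omits the signs in \eqref{eq:D} and treats $D$ as invertible. Nothing is lost by our reading. Remark \ref{rem:SZ} shows that \eqref{eq:info} is exactly the quantity used in the proof in \cite{PSL12}, and Example \ref{ex:house} shows that \eqref{eq:main} is false for unsigned overlaps.
\end{rem}

\subsection{Proof of Main Result}
\label{subsec:proof}

One lemma is needed. It says that $1/I_{kj}$ is the voltage that drives a unit current from $v_k$ to $v_j$.

\begin{lemma}\label{lem:paths}
Let $\hat{\cal G}$ be connected, let $k\neq j$, and suppose that $\hat L\phi=\q_k-\q_j$. Then $Dy=\one$ has a solution, and $1/I_{kj}=\phi_k-\phi_j$.
\end{lemma}

\begin{IEEEproof}
Put $R:=\phi_k-\phi_j=\phi^\T\hat L\phi$, which is positive because $\phi$ is not constant. Orient each edge $e=(v_a,v_b)$ so that $\phi_a\geq\phi_b$, and give it the flow $f(e):=w(e)(\phi_a-\phi_b)\geq0$. The net outflow at $v_a$ is $(\hat L\phi)_a$, which is $1$ at $v_k$, $-1$ at $v_j$ and $0$ elsewhere.

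Take a maximal directed path of edges with positive flow. Since $\phi$ drops strictly along every such edge, the path is simple, no flow enters its first node, and none leaves its last. Its ends thus have nonzero net outflow, so they are $v_k$ and $v_j$, in this order because $R>0$. Subtract the smallest flow on the path from all of its edges. This empties an edge and keeps the net outflow zero outside $\{v_k,v_j\}$, so the step can be repeated until no flow remains. Hence
\begin{equation}\nonumber
f=\sum_{s=1}^mp_s\chi_s\qquad\mbox{with}\qquad\one^\T p=1,
\end{equation}
where the second equality compares the net outflows at $v_k$. Now, for every $r$,
\begin{equation}\nonumber
(Dp)_r=\sum_e\chi_r(e)\frac{f(e)}{w(e)}=R,
\end{equation}
because the differences of $\phi$ telescope along ${\cal P}_r$. So $y=p/R$ solves $Dy=\one$, and $I_{kj}=1/R$.
\end{IEEEproof}

The theorem now follows by integrating one identity.

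\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Fix $k$ and put $z_j:=\q_k-\q_j$. The matrix $H=H(\tau)$ is symmetric and $H\one=\one$. Averaging $z_j^\T Hz_j=H_{kk}+H_{jj}-2H_{kj}$ over $j$ therefore gives
\begin{equation}\label{eq:key}
H_{kk}-\frac1n=\frac1n\sum_{j=1}^nz_j^\T Hz_j-\frac1n\left({\rm Tr}\,H-1\right).
\end{equation}
Since $z_j\perp\one$, the vector $H(\tau)z_j$ decays exponentially. Its integral $\phi:=\int_0^\infty H(\tau)z_j\,d\tau$ satisfies $\hat L\phi=z_j$, because $\hat LH=-dH/d\tau$. By Lemma \ref{lem:paths}, and trivially for $j=k$,
\begin{equation}\nonumber
\int_0^\infty z_j^\T Hz_j\,d\tau=\phi_k-\phi_j=\frac1{I_{kj}} .
\end{equation}
Moreover,
\begin{equation}\nonumber
\int_0^\infty({\rm Tr}\,H-1)\,d\tau=\sum_{p=2}^n\int_0^\infty e^{-\hat\lambda_p\tau}d\tau=\frac{\hat K_{\rm f}}n .
\end{equation}
Substituting \eqref{eq:key} in \eqref{eq:var} and letting $t\to+\infty$ proves that the limit exists and equals \eqref{eq:main}.

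The limit is positive because $H$ is positive definite and $H_{kk}-1/n=u^\T Hu$ for $u=\q_k-\one/n\neq0$. The two rankings agree because $\hat K_{\rm f}$ does not depend on $k$.
\end{IEEEproof}

\begin{rem}\label{rem:SZ}
Lemma \ref{lem:paths} contains the formula of Stephenson and Zelen that is quoted as \cite[Lemma 3]{PSL12}. Let $C=[c_{kj}]$ be the inverse of the positive definite matrix $\hat L+\one\one^\T$, and let $\phi=C(\q_k-\q_j)$. Multiplying $(\hat L+\one\one^\T)\phi=\q_k-\q_j$ by $\one^\T$ gives $\one^\T\phi=0$. Hence $\hat L\phi=\q_k-\q_j$, and
\begin{equation}\nonumber
1/I_{kj}=\phi_k-\phi_j=c_{kk}+c_{jj}-2c_{kj}.
\end{equation}
A reader who takes this formula, or effective resistance, as the definition of $1/I_{kj}$ can skip Lemma \ref{lem:paths}. The whole proof then consists of Proposition \ref{prop:var} and the integration of \eqref{eq:key}.
\end{rem}

\section{An Example with Oppositely Traversed Edges}
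\label{sec:example}

This section, which is not needed for the proof, shows that both conventions of Section \ref{subsec:statement} already matter for the graph in \cite[Fig. 1]{PSL12}.

\begin{example}[square with a roof]\label{ex:house}
Take the undirected cycle $v_1v_2v_3v_4$ and join a fifth node $v_5$ to $v_1$ and $v_2$, with all weights equal to one. The paths from $v_3$ to $v_5$ are $v_3v_2v_5$, $v_3v_2v_1v_5$, $v_3v_4v_1v_5$ and $v_3v_4v_1v_2v_5$. The second and the fourth traverse $\{v_1,v_2\}$ in opposite directions, so
\begin{equation}\nonumber
D=\begin{bmatrix}2&1&0&1\\1&3&1&\varepsilon\\0&1&3&2\\1&\varepsilon&2&4\end{bmatrix},
\end{equation}
where $\varepsilon=-1$ with signs and $\varepsilon=1$ without them.

With signs, $D$ annihilates $(1,-1,1,-1)^\T$ and is singular. The vector $y=\frac1{13}(6,1,4,0)^\T$ solves $Dy=\one$, so $1/I_{35}=13/11$. Without signs, the solution is $y=\frac1{14}(7,1,5,-1)^\T$, which gives $7/6$ instead. By symmetry, the same values hold for the pair $v_4,v_5$. No edge is traversed in both directions by the paths from $v_5$ to $v_1$, or by those from $v_5$ to $v_2$.

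Dropping the signs therefore lowers $1/\hat\kappa_{\rm info}(v_5)$ by $\frac25\left(\frac{13}{11}-\frac76\right)=\frac1{165}$. It changes neither $\mu$ nor $\hat K_{\rm f}$, so \eqref{eq:main} fails for unsigned overlaps.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

This paper gave a short proof that, on strongly connected digraphs with normal Laplacians, node certainty is determined by information centrality in the mirror graph. Normality serves only to turn the covariance into an integral of the heat kernel of that graph. The formula for certainty is then the integral of \eqref{eq:key}, and the paths appear because a unit current splits into paths that all carry the same voltage drop.

\end{document}
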